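\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\col}{\operatorname{col}}

\title{Exponential Stability of Hybrid Distributed Nonconvex Optimization via a One-Step Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Hendrickson, Hustig-Schultz, Hale, and Sanfelice: distributed gradient descent with continuous-time computations and discrete-time communications is globally exponentially stable for smooth objectives that satisfy the Polyak-{\L}ojasiewicz (PL) inequality. We obtain their rate and their constant, from every initial condition and at every hybrid time. The Cauchy-Schwarz inequality controls the state until the first communication, and the decrease of the objective in one gradient step controls it afterwards. No Lyapunov function is differentiated, no theorem on hybrid systems is invoked, and the quadratic growth bound that we need is proved directly. The same two estimates give convergence whenever the gaps between communications are bounded by a number smaller than $2/K$, where $K$ is the smoothness constant.
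\end{abstract}

\section{Introduction}

\subsection{Motivation}
Networked agents that solve an optimization problem may compute continuously while exchanging messages only at isolated times. Hendrickson, Hustig-Schultz, Hale, and Sanfelice~\cite{HHHS25} model this situation as a hybrid system. Each of $N$ agents moves one block of the decision variable along a stored gradient, and a shared timer triggers the broadcasts that refresh the stored data. Their main result~\cite[Theorem~1]{HHHS25} is global exponential stability, with an explicit rate and constant, under the Polyak-{\L}ojasiewicz (PL) inequality.

After the first broadcast, the decision variable is the linear interpolation of a gradient descent sequence. Two things separate this observation from the theorem. The state includes $N$ stored copies of the decision variable, which make no progress between broadcasts. Moreover, these copies are initially arbitrary, so the agents may at first move away from the minimizers. We show that each difficulty is resolved by an elementary inequality, with no loss in the constant.

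\subsection{Contributions}
This paper provides the following.
\begin{itemize}
\item We prove~\cite[Theorem~1]{HHHS25} at full strength by an induction over communication times. All auxiliary facts are proved here.
\item We repair a step of the original proof that omits the time elapsed before the first communication. The stated constant turns out to be valid, and its numerical factor is optimal.
\item As a by-product, we double the admissible time between communications, obtain an exponent independent of $N$, and show that convergence remains exact under timing errors.
\end{itemize}

\subsection{Related Work}
Continuous-time computation with intermittent communication is studied for consensus-based schemes in~\cite{KCM15,PS19}. A first version of the block scheme considered here appeared in~\cite{HHHS21}, for strongly convex objectives.

The closest work is~\cite{HHHS25}, which contains the only earlier proof of the theorem that we know. That proof takes the sum of the optimality gaps of all copies as a Lyapunov function. It differentiates this function along flows, bounds the resulting inner product of current and stored gradients by two applications of the descent lemma, checks the jumps, and integrates over hybrid time. This covers agents that agree initially. A second proposition treats disagreeing agents after the first jump, and a further estimate treats the time before that jump. Completeness of solutions and quadratic growth rest on results from~\cite{GST12} and~\cite{KNS16}, respectively.

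Like~\cite{HHHS25}, we use the explicit form of the flows, the descent lemma, and the comparison of optimality gaps with distances. We dispense with the inner product bound, the flow and jump conditions, the hybrid integration, and the special case of initial agreement.

Our two lemmas on the objective are known. The one-step estimate is the standard argument of Polyak~\cite{Polyak63}; see also~\cite[Theorem~1]{KNS16}. Quadratic growth is derived in~\cite{KNS16} from the length of a gradient flow. Our proof of it is a finite-dimensional form of Ioffe's argument by Ekeland's principle~\cite{Ioffe00}; see~\cite[Lemma~2.5]{DIL15}, and~\cite{LDZ23} for its use with the PL inequality. What is new is the passage from these lemmas to the theorem in Section~\ref{ss:ges}.

\subsection{Organization}
Section~\ref{sec:prob} gives the assumptions and the two lemmas. Section~\ref{sec:model} recalls the hybrid model and writes down its solutions. The main theorem is proved in Section~\ref{sec:stab}. Section~\ref{sec:rob} treats timing errors, and Section~\ref{sec:concl} concludes.

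\section{Problem Statement and Algorithm Overview}\label{sec:prob}
This section fixes the class of objectives and describes the algorithm of~\cite{HHHS25}.

\smallskip\noindent
\textbf{Notation and Terminology.}
We write $|\cdot|$ for the Euclidean norm, $|\xi|_S$ for the distance from $\xi$ to a set $S$, and $\col$ for the stacking of vectors. We set $[N]:=\{1,\dots,N\}$.

\subsection{Problem Formulation}
A team of $N\ge1$ agents seeks a minimizer of a function $L:\R^n\to\R$ with the following properties.

\begin{assumption}\label{as:smooth}
$L$ is differentiable, and $\nabla L$ is $K$-Lipschitz for some $K>0$.
\end{assumption}

\begin{assumption}\label{as:pl}
$L$ attains its global minimum $L^*$, and for some $\beta>0$ we have
\[
|\nabla L(y)|^2\ge 2\beta\bigl(L(y)-L^*\bigr)\qquad\text{for all }y\in\R^n.
\]
\end{assumption}

This is the setting of~\cite{HHHS25}, where $L^*$ is likewise the global minimum value, except that we do not require second derivatives. Let $\X^*$ be the set of minimizers. It is closed and non-empty, and by Assumption~\ref{as:pl} it is also the set of stationary points. Define
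\[
E(y):=L(y)-L^*,\qquad d(y):=|y|_{\X^*}.
\]
Integrating $\nabla L$ along a segment gives the descent lemma
\begin{equation}\label{eq:descent}
E(y+v)\le E(y)+\nabla L(y)^\top v+\tfrac K2|v|^2.
\end{equation}

\begin{lemma}\label{lem:growth}
Under Assumptions~\ref{as:smooth} and~\ref{as:pl}, every $y\in\R^n$ satisfies
\[
|\nabla L(y)|\le K\,d(y)\qquad\text{and}\qquad
\tfrac\beta2\,d(y)^2\le E(y)\le\tfrac K2\,d(y)^2.
\]
\end{lemma}

\begin{proof}
Both $E$ and $\nabla L$ vanish at a point of $\X^*$ nearest to $y$. The Lipschitz property and~\eqref{eq:descent}, applied at that point, give the two upper bounds.

For the lower bound, we may assume $y\notin\X^*$. Put $c:=\sqrt{E(y)}/d(y)>0$. The function $F(z):=\sqrt{E(z)}+c|z-y|$ is continuous and coercive, so it attains its minimum. On $\X^*$ we have $F\ge c\,d(y)=F(y)$, so some minimizer $z$ of $F$ lies outside $\X^*$, where $\sqrt E$ is differentiable. Minimality and the triangle inequality give $\sqrt{E(w)}\ge\sqrt{E(z)}-c|w-z|$ for all $w$. Hence
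\[
c\ge\bigl|\nabla\sqrt E\,(z)\bigr|=\frac{|\nabla L(z)|}{2\sqrt{E(z)}}\ge\sqrt{\beta/2},
\]
where the last step is the PL inequality.
\end{proof}

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{as:smooth} and~\ref{as:pl}, every $y\in\R^n$ and $s\in[0,2/K]$ satisfy
\[
E\bigl(y-s\nabla L(y)\bigr)\le\bigl(1-\beta(2-Ks)s\bigr)E(y).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:descent}, the left side is at most $E(y)-\frac12(2-Ks)s\,|\nabla L(y)|^2$. Now apply the PL inequality.
\end{proof}

\subsection{Mathematical Framework}
The decision variable is split into blocks, $x=\col(x_1,\dots,x_N)$, and $\nabla_iL$ denotes the corresponding block of $\nabla L$. Agent $i$ stores a copy $\eta^i\in\R^n$ of the whole variable and runs $\dot x_i=-\nabla_iL(\eta^i)$. A timer $\tau$ counts down at unit speed. When it expires, every copy is overwritten with $x$, and the timer restarts anywhere in $[\tau_{\min},\tau_{\max}]$, where $0<\tau_{\min}\le\tau_{\max}$. The initial values of $x,\eta^1,\dots,\eta^N$ need not be related.

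\section{Hybrid System Model}\label{sec:model}
We next state the model of~\cite{HHHS25} in the formalism of~\cite{GST12} and solve it explicitly.

\subsection{Combined Hybrid System}
Let $\eta:=\col(\eta^1,\dots,\eta^N)$ and $h(\eta):=\col\bigl(\nabla_1L(\eta^1),\dots,\nabla_NL(\eta^N)\bigr)$. The system $\HH$ has state $\xi=(x,\eta,\tau)$ in $\X:=\R^n\times\R^{nN}\times[0,\tau_{\max}]$ and dynamics
\[
\begin{array}{llll}
\dot x=-h(\eta),\quad&\dot\eta=0,&\dot\tau=-1&\text{for }\xi\in\X,\\[3pt]
x^+=x,&\eta^+=\col(x,\dots,x),\quad&\tau^+\in[\tau_{\min},\tau_{\max}]\quad&\text{for }\xi\in\X\text{ with }\tau=0.
\end{array}
\]
The value of a solution at time $t$, after $j$ jumps, is written $\phi(t,j)$. A solution is maximal if it has no proper extension.

\subsection{Existence of Solutions}
Let $\phi(0,0)=(x_0,\eta_0,\tau_0)\in\X$. When $\tau>0$ the state can only flow, and when $\tau=0$ it can only jump. The jump times are therefore $t_1=\tau_0\in[0,\tau_{\max}]$ and $t_{j+1}\in t_j+[\tau_{\min},\tau_{\max}]$ for $j\ge1$. Jumps do not change $x$, so we write this component as $x(t)$. Since $\eta$ is constant during flows and $h(\col(y,\dots,y))=\nabla L(y)$, we have
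\begin{align}
\eta^i&=\eta_0^i,& x(t)&=x_0-t\,h(\eta_0)&&(j=0,\ 0\le t\le t_1),\label{eq:first}\\
\eta^i&=x(t_j),& x(t)&=x(t_j)-(t-t_j)\nabla L(x(t_j))&&(j\ge1,\ t_j\le t\le t_{j+1})\label{eq:later}
\end{align}
for all $i\in[N]$. Conversely, these formulas define a solution for every such sequence of jump times, and $t_j\to\infty$. Thus every maximal solution is defined for all $t\ge0$.

\section{Stability Analysis}\label{sec:stab}
This section identifies the target set and proves the main theorem.

\subsection{Convergence Set}
The target set is $\A:=\X^*\times(\X^*)^N\times[0,\tau_{\max}]$. Because it is a product,
\[
|\xi|_\A^2=d(x)^2+\sum_{i\in[N]}d(\eta^i)^2\qquad\text{for }\xi\in\X.
\]

\subsection{Global Exponential Stability}\label{ss:ges}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:pl} hold and that $0<\tau_{\min}\le\tau_{\max}<1/K$. Set $\rho:=\frac{\beta}{N+1}(1-K\tau_{\max})$. Then every maximal solution $\phi$ of $\HH$ satisfies
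\begin{equation}\label{eq:main}
|\phi(t,j)|_\A\le\sqrt{\frac{2K(N+1)}{\beta}}\;e^{-\rho t}\,|\phi(0,0)|_\A
\qquad\text{for all }(t,j)\in\operatorname{dom}\phi.
\end{equation}
In particular, $\A$ is globally exponentially stable.
\end{theorem}

\begin{proof}
If $\X^*=\R^n$, both sides vanish. Otherwise Lemma~\ref{lem:growth} gives $\beta\le K$. Put $q:=K\tau_{\max}$ and $r:=|\phi(0,0)|_\A$.

\smallskip\noindent
\emph{Before the first jump.} Let $0\le t\le t_1$. Since $\beta\le K$ and $N\ge1$, we have $2\rho t\le q(1-q)$. Therefore
\begin{equation}\label{eq:slack}
2e^{-2\rho t}\ge2-2q(1-q)=1+q^2+(1-q)^2\ge1+q^2.
\end{equation}
Write $r^2=a^2+b^2$, with $a:=d(x_0)$ and $b:=\bigl(\sum_id(\eta_0^i)^2\bigr)^{1/2}$. Lemma~\ref{lem:growth} gives $|h(\eta_0)|^2\le\sum_i|\nabla L(\eta_0^i)|^2\le K^2b^2$. By~\eqref{eq:first}, the triangle inequality, and Cauchy-Schwarz,
\begin{equation}\label{eq:start}
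d(x(t))^2\le(a+qb)^2\le(1+q^2)\,r^2\le2r^2e^{-2\rho t}.
\end{equation}
By~\eqref{eq:slack}, the right side also bounds $b^2$. Hence $|\phi(t,0)|_\A^2\le4r^2e^{-2\rho t}$, which proves~\eqref{eq:main} for $j=0$ because $4\le2K(N+1)/\beta$.

\smallskip\noindent
\emph{After the first jump.} Let $j\ge1$, let $t=t_j+s\in[t_j,t_{j+1}]$, and put $E_j:=E(x(t_j))$. Since $\beta(2-Ks)\ge2\beta(1-q)=2(N+1)\rho$, Lemma~\ref{lem:step} and~\eqref{eq:later} give
\begin{equation}\label{eq:onestep}
E(x(t))\le\bigl(1-2(N+1)\rho s\bigr)E_j.
\end{equation}
In particular, $E_{j+1}\le e^{-2\rho(t_{j+1}-t_j)}E_j$. By~\eqref{eq:start} and Lemma~\ref{lem:growth}, the bound $E_j\le Kr^2e^{-2\rho t_j}$ holds for $j=1$, so it holds for all $j\ge1$. Each of the $N$ stored copies has gap $E_j$. Using Lemma~\ref{lem:growth} and adding $NE_j$ to~\eqref{eq:onestep}, we conclude that
\[
\tfrac\beta2\,|\phi(t,j)|_\A^2\le E(x(t))+NE_j\le(N+1)(1-2\rho s)E_j\le(N+1)Kr^2e^{-2\rho t}.\qedhere
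\]
\end{proof}

\begin{remark}[The original statement]
The bound in~\cite[Theorem~1]{HHHS25} has the same $\rho$ and the coefficient
\[
\max\Bigl\{\sqrt2\,e^{\rho\tau_{\max}},\ \sqrt{1+2K^2\tau_{\max}^2}\;e^{\rho\tau_{\max}},\ \sqrt{2K(N+1)/\beta}\Bigr\},
\]
so it follows from~\eqref{eq:main}. Its last factor is printed as $|\phi(0,0)|$, but the proof there uses $|\phi(0,0)|_\A$. The subscript is necessary, as one sees by taking $\phi(0,0)=0$ when $0\notin\X^*$. Note also that $t\ge(j-1)\tau_{\min}$, so~\eqref{eq:main} implies exponential decay in $t+j$.
\end{remark}

\begin{remark}[The first interval]
The proof of~\cite[Proposition~2]{HHHS25} restarts an exponential bound at $(t_1,1)$ with the factor $e^{-\rho t}$, although the elapsed time is $t-t_1$. For $L(y)=\frac12|y|^2$ and $K=\beta=1$, that step would give $|\phi(t_1,1)|_\A\le e^{-\rho t_1}|\phi(t_1,1)|_\A$, which is false in general. Correcting the exponent alone enlarges the constant by $e^{\rho\tau_{\max}}$. Inequality~\eqref{eq:slack} avoids this loss: the room between $1+q^2$ and $2$ pays for the whole first interval.
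\end{remark}

\begin{remark}[The factor $2$]
Take $L(y)=\frac12|y|^2$, $K=\beta=1$, and $\tau_0=\tau_{\max}=q$. Let $x_0=u\ne0$, and let $\eta_0^i$ equal $-qu_i$ in block $i$ and zero elsewhere. Then $r^2=(1+q^2)|u|^2$ and $x(t_1)=(1+q^2)u$, so $|\phi(t_1,1)|_\A^2=(1+q^2)(N+1)r^2$. Letting $q\to1$ shows that no smaller absolute constant can replace the $2$ in~\eqref{eq:main}.
\end{remark}

\section{Robustness to Timing Errors}\label{sec:rob}
This section is not needed for Theorem~\ref{thm:main}. It applies the same two estimates to the perturbed timer of~\cite[Section~5]{HHHS25},
\[
\dot\tau=-1+\kappa,\qquad\tau^+\in[\tau_{\min}+\theta_{\min},\ \tau_{\max}+\theta_{\max}],
\]
where $\kappa<1$ and $0<\tau_{\min}+\theta_{\min}\le\tau_{\max}+\theta_{\max}$. Let $\HH_p$ and $\A_p$ be the resulting system and target set, with timer range $[0,\tau_{\max}+\theta_{\max}]$. Formulas~\eqref{eq:first} and~\eqref{eq:later} still hold, and every flow interval has length at most
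\[
T:=\frac{\tau_{\max}+\theta_{\max}}{1-\kappa}.
\]

\begin{theorem}\label{thm:rob}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:pl} hold and that $T<2/K$. Set $\lambda:=\beta(1-KT/2)$. Then every maximal solution $\phi$ of $\HH_p$ satisfies
\[
|\phi(t,j)|_{\A_p}\le\sqrt{\frac{5K(N+1)}{\beta}}\;e^{1-\lambda t}\,|\phi(0,0)|_{\A_p}
\qquad\text{for all }(t,j)\in\operatorname{dom}\phi.
\]
\end{theorem}

\begin{proof}
As before we may assume $\beta\le K$, so that $\lambda T\le KT(1-KT/2)\le\frac12$. Put $r:=|\phi(0,0)|_{\A_p}$. For $t\le t_1$, the first two inequalities of~\eqref{eq:start}, with $q=KT$, give $d(x(t))^2\le5r^2$. Thus $|\phi(t,0)|_{\A_p}^2\le6r^2$, which settles $j=0$ because $\lambda t\le\frac12$ and $5K(N+1)/\beta\ge10$.

For $j\ge1$, Lemma~\ref{lem:step} gives $E(x(t))\le e^{-2\lambda(t-t_j)}E(x(t_j))$ on $[t_j,t_{j+1}]$. By induction and Lemma~\ref{lem:growth},
\[
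\tfrac\beta2\,|\phi(t,j)|_{\A_p}^2\le(N+1)E(x(t_j))\le\tfrac52(N+1)Kr^2e^{-2\lambda(t_j-t_1)}.
\]
Finally, $\lambda(t_j-t_1)\ge\lambda(t-2T)\ge\lambda t-1$.
\end{proof}

The robustness result~\cite[Theorem~2]{HHHS25} assumes that $\X^*$ is compact and gives convergence to a neighborhood of the target set. Theorem~\ref{thm:rob} needs no compactness and leaves no residual error in $x$ or $\eta$. With zero perturbations, it covers $\HH$ for all $\tau_{\max}<2/K$. This threshold cannot be raised: for $L(y)=\frac K2|y|^2$ and gaps equal to $2/K$, formula~\eqref{eq:later} gives $x(t_{j+1})=-x(t_j)$.

\section{Conclusion}\label{sec:concl}
The stability theorem of~\cite{HHHS25} follows, with its stated constants, from two estimates on explicit trajectories. Initial disagreement costs a factor of at most $1+K^2\tau_{\max}^2$ in the squared distance of the decision variable from the minimizers. After the first broadcast, the decrease from one gradient step is shared among the decision variable and its $N$ stored copies, which accounts for the factor $1/(N+1)$ in the rate.

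\begin{thebibliography}{99}

\bibitem{DIL15}
D.~Drusvyatskiy, A.~D. Ioffe, and A.~S. Lewis.
Curves of descent.
\emph{SIAM Journal on Control and Optimization}, 53(1):114--138, 2015. arXiv:1212.1231.

\bibitem{GST12}
R.~Goebel, R.~G. Sanfelice, and A.~R. Teel.
\emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}.
Princeton University Press, 2012.

\bibitem{HHHS21}
K.~R. Hendrickson, D.~M. Hustig-Schultz, M.~T. Hale, and R.~G. Sanfelice.
Exponentially converging distributed gradient descent with intermittent communication via hybrid methods.
In \emph{60th IEEE Conference on Decision and Control}, pages 1186--1191, 2021. arXiv:2104.10113.

\bibitem{HHHS25}
K.~R. Hendrickson, D.~M. Hustig-Schultz, M.~T. Hale, and R.~G. Sanfelice.
Distributed nonconvex optimization with exponential convergence rate via hybrid systems methods.
arXiv:2502.02597, 2025.

\bibitem{Ioffe00}
A.~D. Ioffe.
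Metric regularity and subdifferential calculus.
\emph{Russian Mathematical Surveys}, 55(3):501--558, 2000.

\bibitem{KNS16}
H.~Karimi, J.~Nutini, and M.~Schmidt.
Linear convergence of gradient and proximal-gradient methods under the Polyak-{\L}ojasiewicz condition.
In \emph{ECML PKDD}, pages 795--811. Springer, 2016. arXiv:1608.04636.

\bibitem{KCM15}
S.~S. Kia, J.~Cort\'es, and S.~Mart\'inez.
Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication.
\emph{Automatica}, 55:254--264, 2015.

\bibitem{LDZ23}
F.-Y. Liao, L.~Ding, and Y.~Zheng.
Error bounds, PL condition, and quadratic growth for weakly convex functions, and linear convergences of proximal point methods.
arXiv:2312.16775.

\bibitem{PS19}
S.~Phillips and R.~G. Sanfelice.
Robust distributed synchronization of networked linear systems with intermittent information.
\emph{Automatica}, 105:323--333, 2019.

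\bibitem{Polyak63}
B.~T. Polyak.
Gradient methods for minimizing functionals.
\emph{Zhurnal Vychislitel'noi Matematiki i Matematicheskoi Fiziki}, 3(4):643--653, 1963.

\end{thebibliography}
\end{document}
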